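# A SHARP THRESHOLD AND CONVERGENCE RATES FOR JUMP DIFFUSION OVER FEATURE FORESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadat's jump diffusion builds features for a classifier by joining binary trees at the root, and it can dismantle a tree only by undoing these joins from the top. We ask whether this process forgets its past constructions, and how quickly. With $d$ elementary features and a penalty $\lambda$ per leaf, there is a threshold $\lambda_c=\log(4d)-1/(4d)+O(d^{-2})$. Above it, the process has a spectral gap, of order $(\lambda-\lambda_c)^2$ near the threshold. At the threshold, the distance to equilibrium is of exact order $t^{-1/4}$. Below it, the forest grows at least linearly, and the bottom of the spectrum is of order $(\lambda_c-\lambda)^{5/2}$ near the threshold. The spectral estimates are uniform in $d$. The main tool is an isoperimetric inequality obtained by marking one leaf.

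**Key words.** jump diffusion, feature construction, random forests, spectral gap, isoperimetric inequality, phase transition

**AMS subject classifications.** 60J76, 60J22, 60C05, 62H30

## 1. Introduction.

This paper concerns the long-time behavior of the feature construction process introduced by Gadat [9]. Its state is a finite set $\mathcal F_t$ of features together with a probability $\mathbb P_t$ on that set. The probability follows a reflected diffusion which tends to lower a classification error. The set changes by Metropolis–Hastings jumps which compose or separate features. To make the jumps reversible, each feature is stored as a binary tree recording how it was built.

This memory has a price. A tree can be cut only at its root, and its pieces may be joined to other trees before they are cut again. The same elementary feature may also occur many times in one tree [9, Example 2.2], so there are infinitely many trees. Does the process undo its constructions as fast as it makes them? If so, how long does it remember them?

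Positive recurrence is asserted in [9, Corollary 6.1], without a rate. The arguments there treat the state space as compact, which requires a truncation of the set of trees. We study the process without truncation and find that the answer depends on the penalty $\lambda$ charged for each leaf. A finite Gibbs measure exists exactly when $\lambda\ge\lambda_c$, where $\lambda_c$ is close to $\log(4d)$. Theorems 5.2–5.4 determine the rate of convergence or of escape in the three regimes, up to constants near the threshold. In particular, with the energy proposed in [9], the process is transient as soon as $d\ge4$.

Existing results do not cover this dynamic. Qin [14] proves geometric ergodicity of trans-dimensional samplers with finitely many models. For countably many models, his bounds involve the gap of the chain between models, which is the unknown here. Mixing estimates are available for Bayesian CART [10], for chains on trees of fixed size [5], [7], and for a coagulation-fragmentation process with a phase transition [3]. Fayolle, Krikun, and Lasgouttes [6] locate the threshold between ergodicity and transience for a birth and death process on trees. In all these models the moves can act throughout the current object. Here, a complete binary tree of height $h$ releases none of its leaves during the first $h-1$ jumps. Nor does an exponential tail for the size imply a gap: for samplers of lattice paths of variable length, Sokal and Thomas found both exponential convergence [18] and absence of a gap at every fugacity [17], depending on the moves.

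Our method is to mark a leaf and cut a pair of trees in two ways, opening either the marked tree or the other one. Comparing the results gives an isoperimetric inequality which degenerates only at $\lambda_c$. Leaf marking goes back to Rémy's proof of the Catalan recurrence [15], whose bijection acts at arbitrary depth. Its use with root moves was suggested by the elementary fact that Thompson's group $V$ (see [4]) preserves no probability on the Cantor set. We pass from isoperimetry to rates by the standard methods of [11] and [16].

Section 2 defines the process and the threshold. Section 3 reduces its study to forests with one tree, and section 4 proves the isoperimetric inequality. Section 5 contains the three main theorems.

## 2. Notation and settings.

**2.1. Trees and forests.** Let $\mathcal F_0=\{X^1,\dots,X^d\}$, with $d\ge2$. The set of *trees* is the smallest set which contains $\mathcal F_0$ and contains the ordered join $A_1::A_2$ of any two distinct trees. Equal sons are excluded because a budding uses two different members of a set. We write $|A|$ for the number of leaves of $A$.

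A *forest* $F$ is a finite nonempty set of trees. It has $\#F$ trees, and its *size* is $\|F\|=\sum_{A\in F}|A|$. *Opening* a tree $A\in F$ produces the set

$$
F^A=\begin{cases}(F\setminus\{A\})\cup\{A_1,A_2\}&\text{if }A=A_1::A_2,\\ F\setminus\{A\}&\text{if }A\in\mathcal F_0.\end{cases}\tag{1}
$$

In the first case, $F\to F^A$ is a *cut* and its inverse is a *budding*. Each has four types, according to which sons already belong to $F$. In the second case, if $F^A\neq\emptyset$, the move is a *suppression* and its inverse is a *rebirth*.

**2.2. The energy.** Let $\mathcal S_F$ be the simplex of probabilities on $F$. Let $m_F$ be Lebesgue measure in all its coordinates but one, so that its mass is $1/(\#F-1)!$. For $\lambda\ge0$, put

$$
\mathcal E(F,P)=\lambda\|F\|+U(F)+\mathcal E_{err}(F,P),\qquad \mu=e^{-\mathcal E}\sum_F\delta_F\otimes m_F.\tag{2}
$$

We do not normalize $\mu$, and we denote its mass by $Z\le\infty$. We assume that $\mathcal E_{err}$ is polynomial in $P$ and that, for some $K$,

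$$
|\mathcal E_{err}|\le K,\qquad U(\emptyset)=0,\qquad |U(F)-U(F')|\le K\,\#(F\triangle F').
$$

*Example 2.1.* In [9, section 3.1], $\mathcal E_{err}$ is a mean error rate. Each tree contributes its size minus the empirical mutual information of its sons, which is at most $\log3$ for ternary features. The size of a tree is not specified there. Counting leaves gives $\lambda=1$, and counting nodes gives $\lambda=2$. Counting the distinct features of the root gives $\lambda=0$, with $K$ depending on $d$. All three readings satisfy our assumptions.

**2.3. The process.** Between jumps, $\mathbb P_t$ is the normally reflected diffusion on $\mathcal S_{\mathcal F_t}$ with generator $\Delta-\nabla\mathcal E_{err}\cdot\nabla$. This is the noise level for which the diffusion preserves $\mu$.

Jumps are proposed at the rings of a Poisson clock of rate one. One of the ten types is chosen uniformly. Its antecedent is then chosen uniformly: an ordered pair of distinct trees of $F$ for a budding, a tree of $F$ for a cut or a suppression, and an element of $\mathcal F_0\setminus F$ for a rebirth. A proposal which is not a move of the chosen type is void. (The suppression of a composite tree may be proposed in [9], but no rebirth reverses it, so the Metropolis rule rejects it.)

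The weights change as in [9, Definition 4.2], with the unspecified law of a reborn weight taken to be uniform.

| Sons in $F$ | From $F$ to $F^A$ | From $F^A$ to $F$ |
|---|---|---|
| Neither | The weight of $A$ is divided uniformly between its sons. | $A$ receives the sum of their weights. |
| Left only, or right only | The new son inherits the weight of $A$. | $A$ inherits the weight of the removed son. |
| Both | The total weight $s$ of the three trees is divided uniformly between the sons. | $A$ receives $p$, uniform on $[0,s]$, and $s-p$ is divided uniformly between the sons. |
| ($A$ is a leaf) | The remaining weights are normalized. | $A$ receives $p$, uniform on $[0,1]$, and the other weights are multiplied by $1-p$. |

Let $Q_\tau$ be the proposal kernel of type $\tau$, including the factor $1/10$, and let $\tau^*$ be the inverse type. Proposals are accepted by the Metropolis–Hastings rule in its general form [19]. This means that the flux of accepted jumps under $\mu$ is

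$$
J(d\xi,d\xi')=\sum_\tau\big[\mu(d\xi)Q_\tau(\xi,d\xi')\big]\wedge\big[\mu(d\xi')Q_{\tau^*}(\xi',d\xi)\big].\tag{3}
$$

The measure $J$ is symmetric, and its marginals are at most $\mu$. The generator $L$ of $\xi_t=(\mathcal F_t,\mathbb P_t)$ is thus a bounded symmetric perturbation of a direct sum of Neumann generators. It is self-adjoint on $L^2(\mu)$, with Dirichlet form (see [1], [8])

$$
\mathcal D(f)=\int|\nabla_Pf|^2d\mu+\frac12\iint(f(\xi)-f(\xi'))^2J(d\xi,d\xi').\tag{4}
$$

If $Z<\infty$, we set $\operatorname{Var}(f)=\min_a\int(f-a)^2d\mu$ and let $\gamma=\inf\mathcal D(f)/\operatorname{Var}(f)$ be the spectral gap. If $Z=\infty$, we let $\gamma=\inf\mathcal D(f)/\|f\|_2^2$ be the bottom of the spectrum of $-L$. An initial law is *regular* if it is carried by finitely many forests and has a bounded density with respect to $\mu$.

**2.4. The threshold.** Let $t_n$ be the number of trees with $n$ leaves, and let $T(u)=\sum_nt_nu^n$. Since sons are distinct,

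$$
T(u)=x(u)+T(u)^2,\qquad\text{where }x(u)=du-T(u^2).\tag{5}
$$

We analyze this equation by Otter's method [12]. Put $u_1=11/(20d)$. The symbol $\asymp$ denotes equality up to positive constant factors, which are absolute in the next lemma.

LEMMA 2.2 (counting trees). *On $[0,u_1]$, the function $x$ is concave and $d/10\le x'\le d$. It takes the value $1/4$ at a unique point $\rho$, and $1/(4d)<\rho<1/(2d)$. The series $T$ has radius of convergence $\rho$, and $T(\rho)=1/2$. Moreover,*

$$
|1-4x(u)|\asymp|1-u/\rho|,\qquad 0\le u\le u_1,\tag{6}
$$

*and there is an absolute constant $\ell>2$ such that, for all $N\ge1$,*

$$
\sum_{n>N}t_n\rho^n\asymp\sum_{2N<n\le\ell N}t_n\rho^n\asymp N^{-1/2}.\tag{7}
$$

*Proof.* Comparison with the Catalan numbers gives, for $4dv<1$,

$$
T(v)\le\tfrac12\big(1-\sqrt{1-4dv}\big),\qquad T'(v)\le d/\sqrt{1-4dv}.
$$

Since $4du_1^2\le0.605$ and $2u_1\le0.55$, the function $x$ is analytic near $[0,u_1]$, and $d\ge x'\ge d(1-0.55/\sqrt{0.395})\ge d/10$ on this interval. It is concave because $t_n\geq0$. Also $x(1/(4d))<1/4$ and $x(1/(2d))\ge\frac12\sqrt{1-1/d}>1/4$. This gives $\rho$ and (6).

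Near zero, (5) gives $T=\frac12(1-\sqrt{1-4x})$. The right side is analytic along $[0,\rho)$ and singular at $\rho$. By Pringsheim's theorem the radius is $\rho$, and $T(\rho)=1/2$ by monotone convergence.

Let $\theta(N)=\sum_{n>N}t_n\rho^n$. For $N\ge1$, (6) yields

$$
\psi(N):=\sum_nt_n\rho^n(1-e^{-n/N})=\tfrac12\sqrt{1-4x(\rho e^{-1/N})}\asymp N^{-1/2}.
$$

Hence $\theta(N)\le CN^{-1/2}$ for all $N>0$, and $\sum_{n\le N}nt_n\rho^n\le\int_0^N\theta\le C\sqrt N$. For $M,N\ge1$, it follows that

$$
c(MN)^{-1/2}\le\psi(MN)\le CM^{-1}N^{-1/2}+\theta(N).
$$

A large fixed $M$ gives $\theta(N)\asymp N^{-1/2}$. A large fixed $\ell$ then gives $\theta(2N)-\theta(\ell N)\asymp N^{-1/2}$. ∎

DEFINITION 2.3 (critical penalty). *We set $\lambda_c=-\log\rho$, $\varepsilon=\lambda-\lambda_c$, and $z=e^{-\lambda}=\rho e^{-\varepsilon}$.*

Thus $\log(2d)<\lambda_c<\log(4d)$. The relation $d\rho=1/4+d\rho^2+O(d^{-2})$ gives the expansion of $\lambda_c$ stated in the abstract.

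**Convention on constants.** In section 4, all constants are absolute. In sections 3 and 5, they depend only on $K$ when $|\varepsilon|\le1$, and may also depend on $\lambda$ and $d$ otherwise. With this convention, $dz\asymp1$.

## 3. Reduction to single trees.

Write $\nu(F)=\mu(\{F\}\times\mathcal S_F)$, and let $J(F,F')$ be the total flux from the simplex of $F$ to that of $F'$. Then $\sum_{F'}J(F,F')\le\nu(F)$ and

$$
\nu(F)\asymp\frac{z^{\|F\|}e^{-U(F)}}{(\#F-1)!}.\tag{8}
$$

For a function $g$ of the forest alone, $\mathcal D(g)=\frac12\sum_{F,F'} J(F,F')(g(F)-g(F'))^2$. We abbreviate $g(\{A_1,\dots,A_k\})$ to $g(A_1,\dots,A_k)$, and we allow repeated arguments.

**3.1. Averaging the weights.** The first step is a decomposition estimate of the kind used in [14]. Let $\bar f(F)$ be the $\mu$-average of $f$ over $\{F\}\times\mathcal S_F$.

LEMMA 3.1. *For $f$ in the domain of $\mathcal D$, we have $\|f-\bar f\|_2^2+\mathcal D(\bar f)\le C\mathcal D(f)$.*

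*Proof.* The uniform measure on a convex body of diameter $D$ satisfies the Poincaré inequality with constant $D^2/\pi^2$ [13], [2]. Each simplex has diameter at most $\sqrt2$, and $|\mathcal E_{err}|\le K$. Hence $\|f-\bar f\|_2^2\le2\pi^{-2}e^{2K}\int|\nabla_Pf|^2d\mu$. The jump part of $\mathcal D(h)$ is at most $2\|h\|_2^2$ for any $h$, so $\mathcal D(\bar f)\le2\mathcal D(f)+4\|f-\bar f\|_2^2$. ∎

**3.2. Lower bounds on the flux.** We call a budding which removes both sons a *merger*.

LEMMA 3.2. (a) *If $\#F\le6$, $A\in F$, and $F^A\ne\emptyset$, then $J(F,F^A)\ge cz^{\|F\|}$.*

(b) *If $\#F=k$ and $F\to F'$ is a merger, then $J(F,F')\ge ck^{-2}\nu(F)$.*

*Proof.* For (b), parametrize the pair of states by $P\in\mathcal S_F$. The two measures compared in (3) have the following densities with respect to $m_F$:

$$
\frac{e^{-\mathcal E(F,P)}}{10k(k-1)}\qquad\text{and}\qquad\frac{e^{-\mathcal E(F',P')}}{10(k-1)p}.
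$$

Here $p\le1$ is the weight of the merged tree. The energies differ by at most $5K$, which proves (b). This also proves (a) when $A$ is composite and neither son belongs to $F$.

In the other cases of (a), $e^{-\mathcal E}\ge cz^{\|F\|}$ on both simplices, since $\|F^A\|\le\|F\|$. Each antecedent is selected with probability at least $c$, except in a rebirth.

If exactly one son belongs to $F$, the weights are only relabeled, and the claim follows. If both do, the cut draws one weight with density $1/s\ge1$, and the budding draws two with density $1/(s(s-p))\ge1$. Use these three weights and the unchanged ones as coordinates. Both measures in (3) then dominate $cz^{\|F\|}$ times Lebesgue measure on the same polytope, whose volume is positive and depends only on $\#F$.

If $A$ is a leaf of weight $p$, then $m_F(dP)=(1-p)^{\#F-2}dp\,m_{F^A}(dP')$. The suppression measure dominates $cz^{\|F\|}m_F$, and the rebirth measure dominates $cd^{-1}z^{\|F\|-1}m_F$. We conclude using $dz\le C$. ∎

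**3.3. Forests with several trees.** Mergers preserve the size, so they allow us to compare forests and single trees one size at a time.

PROPOSITION 3.3. *For every function $g$ on forests and every $\omega:\mathbb N\to[0,1]$,*

$$
\sum_F\omega(\|F\|)\nu(F)g(F)^2\le C\sum_A\omega(|A|)z^{|A|}g(A)^2+C\mathcal D(g).\tag{9}
$$

*Furthermore,*

$$
\nu(\|F\|=n,\ \#F=k)\le\frac{C^k}{(k!)^2}\,t_nz^n,\qquad\nu(\|F\|=n)\asymp t_nz^n.\tag{10}
$$

*In particular, $Z<\infty$ if and only if $\lambda\ge\lambda_c$, and then $Z\asymp1$.*

*Proof.* Fix $n$ and consider only forests of size $n$. Put $S_k=\sum_{\#F=k}\nu(F)g(F)^2$. Let $D_k$ be the sum of $J(F,F')(g(F)-g(F'))^2$ over mergers $F\to F'$ with $\#F=k$.

Suppose $\#F=k\ge2$. An ordered pair of distinct trees of $F$ can be merged unless its join is already in $F$. The two smallest trees of $F$ are not such joins. There are therefore at least $k(k-1)-(k-2)\ge k^2/2$ mergers, with distinct results. Averaging over them gives

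$$
g(F)^2\le\frac4{k^2}\sum_{F'}\big[(g(F)-g(F'))^2+g(F')^2\big].
$$

Each $F'$ arises from at most $k-1$ forests $F$, and $\nu(F)\le C\nu(F')/(k-1)$ by (8). By Lemma 3.2(b),

$$
S_k\le CD_k+Ck^{-2}S_{k-1}.
$$

Iterating, and using $\sum_jC^j/(j!)^2<\infty$, we get $\sum_kS_k\le C(S_1+\sum_kD_k)$. Multiplying by $\omega(n)$ and summing over $n$ proves (9). For $g=1$, all $D_k$ vanish and $S_1\asymp t_nz^n$, which proves (10). The last assertion follows from Lemma 2.2. ∎

**3.4. A test function.** Put $\phi_N(F)=\min\{1,(\|F\|/N-1)_+\}$.

LEMMA 3.4. *If $N\ge1$ and $|\varepsilon|N\le1$, then*

$$
\nu(\|F\|\le N)\asymp1,\qquad\nu(2N<\|F\|\le\ell N)\asymp N^{-1/2},\qquad\mathcal D(\phi_N)\le CN^{-5/2}.
$$

*Proof.* We have $z^n\asymp\rho^n$ for $n\le\ell N$. The first two claims thus follow from (10) and Lemma 2.2.

For $\delta\ge1$, the total flux from $F$ to forests of size $\|F\|+\delta$ is at most $C(\#F)^2z^{\delta-1}\nu(F)$. This is immediate for $\delta=1$. For $\delta\ge2$, at most $3(\#F)^2$ buddings contribute, and each satisfies $J(F,F')\le\nu(F')\le Cz^\delta\nu(F)$. By (10),

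$$
\mathcal D(\phi_N)\le\frac C{N^2}\sum_{n<2N}t_n\rho^n\sum_{\delta\ge1,\ \delta>N-n}\delta^2z^{\delta-1}.
$$

Since $z\le e\rho<e/4$, the terms with $n\le N/2$ contribute at most $Ce^{-cN}$. The others contribute at most $CN^{-5/2}$, by (7). ∎

## 4. Isoperimetry of the jumps.

This section is combinatorial. Functions are defined on all finite sets of trees, including $\emptyset$. For $j\in\{0,1\}$ and $0<u\le1$, put

$$
\partial f(F)=\sum_{A\in F}|f(F^A)-f(F)|,\qquad V_m^j(f,u)=\sum_{1\le\#F\le m}\|F\|^ju^{\|F\|}\,\partial f(F).
$$

THEOREM 4.1 (isoperimetric inequality). *Let $f\ge0$. Suppose that either*

1. *$0<u<\rho$, $f$ is bounded, and $f(\emptyset)=0$; or*
2. *$\rho<u\le u_1$ and $f$ has finite support.*

*Then*

$$
|1-4x(u)|\sum_A|A|u^{|A|}f(A)\le CV_6^1(f,u).\tag{11}
$$

We first prove two auxiliary estimates and an identity for a marked leaf. We then deduce case 1, and use it to obtain case 2.

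**4.1. Two auxiliary estimates.** For a tree $B$, write $f_B(F)=f(F\cup\{B\})$.

LEMMA 4.2 (adding a fixed tree). *For $m\le4$,*

$$
\sum_Bu^{|B|}\big[\,|B|\,V_m^0(f_B,u)+V_m^1(f_B,u)\big]\le CV_{m+2}^1(f,u).
$$

*Proof.* If $A\in F$ and $A\ne B$, then $F^A\cup\{B\}=(F\cup\{B\})^A$. If $B\in F$, then $F_*=F^B\cup\{B\}$ satisfies $(F_*)^B=F^B$, so

$$
|f_B(F^B)-f_B(F)|\le|f(F_*)-f((F_*)^B)|+|f(F^B)-f(F)|.
$$

Consequently $\partial f_B(F)\le\partial f(F\cup\{B\})+\mathbf 1_{B\in F}\,\partial f(F_*)$.

Let $\#F\le m$. Each forest $H$ appearing on the right contains $F\cup\{B\}$, has at most $m+2$ trees, and satisfies $\|H\|\le\|F\|+|B|\le2\|H\|$. Thus $(\|F\|+|B|)u^{\|F\|+|B|}\le2\|H\|u^{\|H\|}$. A given $H$ comes from at most $(m+2)2^{m+2}$ pairs $(F,B)$, and summation proves the lemma. ∎

Equal sons are forbidden, so our sums will need a diagonal correction. It is controlled by the following property, required for every bounded $\varphi$ and for $j=0,1$:

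$$
\sum_A|A|^ju^{2|A|}\,|\varphi(A)-\varphi(\emptyset)|\le CV_m^j(\varphi,u).\tag{12}
$$

LEMMA 4.3 (diagonal terms). *Property (12) holds with $m=2$ for all $u\le\rho$.*

*Proof.* We claim that any forest of size $n$ with at most two trees is joined to $\emptyset$ by a path of edges $\{F,F^A\}$ with $\#F\le2$ and $\|F\|\le n$.

If the forest has one tree, open it. Otherwise write it as $\{A,B\}$ with $|A|\le|B|$. If $A$ is a leaf, open it, which lowers the size. If $A=A_1::A_2$, then $A_1,A_2,B$ are distinct, and we follow

$$
\{A,B\}\longrightarrow\{A_1,A_2,B\}\longleftarrow\{A_1,\ A_2::B\},
$$

where the arrows are openings. This preserves the size and shortens the smaller tree. The procedure therefore ends at $\emptyset$.

After erasing loops, we obtain

$$
|\varphi(A)-\varphi(\emptyset)|\le\sum_{1\le\#F\le2,\ \|F\|\le|A|}\partial\varphi(F).
$$

Since $t_n\rho^n\le1$ and $u\le\rho<1/4$, we have $\sum_{n\ge k}n^jt_nu^{2n}\le\sum_{n\ge k}n^ju^n\le2k^ju^k$. Exchanging the sums gives (12). ∎

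**4.2. Marking a leaf.** Write $G(u)=\sum_Au^{|A|}f(A)$ and $y(u)=ux'(u)$.

PROPOSITION 4.4 (marked leaf identity). *Let $u\le u_1$ satisfy (12), with $m\in\{2,4\}$. Suppose that $f$ has finite support, or that $f$ is bounded and $u<\rho$. Then*

$$
\big|(1-4x(u))\,uG'(u)+y(u)\,(2G(u)-f(\emptyset))\big|\le CV_{m+2}^1(f,u).\tag{13}
$$

*Proof.* All sums below converge absolutely; note that $u_1^2<\rho$. Let $\varphi$ be $f$ or one of the functions $f_B$. In $\sum_A|A|^ju^{|A|}\varphi(A)$, open the tree $A$. With an error at most $V_1^j(\varphi,u)$, the sum becomes

$$
du\,\varphi(\emptyset)+\sum_{A,A'}(|A|+|A'|)^ju^{|A|+|A'|}\varphi(A,A')-\sum_A(2|A|)^ju^{2|A|}\varphi(A),
$$

where the double sum includes $A=A'$. By (12), we may replace $\varphi(A)$ by $\varphi(\emptyset)$ in the last sum. The coefficient of $\varphi(\emptyset)$ is then $du-T(u^2)=x$ if $j=0$, and $du-2u^2T'(u^2)=y$ if $j=1$. By symmetry in $A$ and $A'$,

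$$
\sum_Au^{|A|}\varphi(A)=x\varphi(\emptyset)+\sum_{A,A'}u^{|A|+|A'|}\varphi(A,A')+O(V_m^0(\varphi,u)),\tag{14}
$$

$$
\sum_A|A|u^{|A|}\varphi(A)=y\varphi(\emptyset)+2\sum_{A,A'}|A|u^{|A|+|A'|}\varphi(A,A')+O(V_m^1(\varphi,u)).\tag{15}
$$

For $k=1,2,3$, consider the sum over all $k$-tuples of trees with a marked leaf in the first:

$$
b_k=\sum_{A_1,\dots,A_k}|A_1|\,u^{|A_1|+\dots+|A_k|}f(A_1,\dots,A_k).
$$

Apply (15) to $f$. Next apply (15) to $f_B$, multiply by $u^{|B|}$, and sum over $B$. Lastly apply (14) to $f_B$, multiply by $|B|u^{|B|}$, and sum over $B$. By Lemma 4.2, the following three equations hold with errors $O(V_{m+2}^1(f,u))$:

$$
b_1=yf(\emptyset)+2b_2,\qquad b_2=yG+2b_3,\qquad b_2=xb_1+b_3.
$$

The last two give $b_2=2xb_1-yG$. The first then gives $(1-4x)b_1+2yG=yf(\emptyset)$, with an error of the same order. Since $b_1=uG'(u)$, this is (13). ∎

*Remark 4.5.* If equal sons were allowed, we would have $x=y=du$, and (13) for $f=1$ would be Rémy's recurrence $nt_n=d(4n-6)t_{n-1}$. The proposition extends this recurrence to arbitrary test functions, with an error involving only root moves.

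**4.3. Proof of Theorem 4.1.** In case 1, Lemma 4.3 allows $m=2$ in (13). Both terms on its left side are nonnegative. This proves (11), with $V_4^1$ in place of $V_6^1$.

We next show that (12) holds with $m=4$ for every $u\le u_1$. For $v\le u^2$, we have $v<\rho$ and $1-4x(v)\ge1-4du_1^2\ge0.395$. Apply case 1 to $|\varphi-\varphi(\emptyset)|$, noting that $\partial|\varphi-\varphi(\emptyset)|\le\partial\varphi$:

$$
\sum_A|A|v^{|A|}|\varphi(A)-\varphi(\emptyset)|\le CV_4^1(\varphi,v).
$$

Take $v=u^2$ for $j=1$, and integrate against $dv/v$ over $(0,u^2)$ for $j=0$. Since $V_4^j(\varphi,u^2)\le V_4^j(\varphi,u)$, property (12) follows.

Now consider case 2. At the point $\rho$, we have $1-4x=0$ and $y\ge1/40$. Thus (13) gives

$$
|2G(\rho)-f(\emptyset)|\le CV_6^1(f,\rho)\le CV_6^1(f,u).
$$

Using (13) at $u$, and $y(u)\le1$, we deduce that

$$
(4x(u)-1)\,uG'(u)\le2y(u)\big(G(u)-G(\rho)\big)+CV_6^1(f,u).
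$$

The polynomial $G$ is nondecreasing and convex on $[0,\infty)$ because $f\ge0$, and $x$ is concave. Therefore

$$
2y(u)\big(G(u)-G(\rho)\big)\le2x'(u)(u-\rho)\,uG'(u)\le2\big(x(u)-\tfrac14\big)\,uG'(u).
$$

The last expression is half of $(4x(u)-1)uG'(u)$, so it can be absorbed on the left. This proves (11). ∎

**4.4. Small penalties.** Beyond $u_1$, a direct count is enough.

LEMMA 4.6. *If $u_1\le u\le1$ and $f\ge0$ has finite support, then $\sum_Au^{|A|}f(A)\le CV_2^0(f,u)$.*

*Proof.* If $X\in\mathcal F_0$, $X\ne A$, and $B$ is $A::X$ or $X::A$, then

$$
f(A)\le f(B)+\partial f(\{B\})+\partial f(\{A,X\}).
$$

Put $\Sigma=\sum_{|A|\ge2}u^{|A|}f(A)$. Multiply by $u^{|A|+1}$ and sum over $|A|\ge2$, over $X$, and over both orders. Each $B$ occurs at most once, so $2du\,\Sigma\le\Sigma+2V_2^0(f,u)$. As $2du\ge1.1$, we get $\Sigma\le20V_2^0(f,u)$.

Summing instead over leaves $A$, with $B=A::X$, gives $(d-1)u\sum_{|A|=1}uf(A)\le\Sigma+2V_2^0(f,u)$. Since $(d-1)u\ge1/4$, the lemma follows. ∎

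## 5. Long-time behavior of the process.

**5.1. Poincaré inequalities.** We extend a function $g$ on forests by setting $g(\emptyset)=d^{-1}\sum_{X\in\mathcal F_0}g(X)$.

PROPOSITION 5.1. (a) *If $0<b\le z$, $b<\rho$, and $g$ is bounded, then*

$$
\sum_F(b/z)^{\|F\|}\nu(F)\big(g(F)-g(\emptyset)\big)^2\le C(1-b/\rho)^{-2}\mathcal D(g).
$$

(b) *If $\rho<z\le u_1$ and $g$ has finite support, then*

$$
\sum_F\big(1-e^{-|\varepsilon|\|F\|/2}\big)\nu(F)g(F)^2\le C\varepsilon^{-2}\mathcal D(g).
$$

(c) *If $z>u_1$ and $g$ has finite support, then $\|g\|_2^2\le C\mathcal D(g)$.*

*Proof.* We first check that

$$
\sum_{1\le\#F\le6}z^{\|F\|}\sum_{A\in F}\big(g(F^A)-g(F)\big)^2\le C\mathcal D(g).\tag{16}
$$

Lemma 3.2(a) covers the terms with $F^A\ne\emptyset$. For the others, with $X,Y$ ranging over $\mathcal F_0$,

$$
z\sum_X(g(X)-g(\emptyset))^2\le\frac zd\sum_{X\ne Y}(g(X)-g(Y))^2\le\frac{4z}d\sum_{X\ne Y}(g(X,Y)-g(X))^2.
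$$

Since $z/d\le Cz^2$, this is controlled by terms already covered.

Next, in each of the three cases we have

$$
\eta\sum_A\omega(|A|)z^{|A|}g(A)^2\le C\sum_{1\le\#F\le6}\omega(\|F\|)z^{\|F\|}\,\partial(g^2)(F),\tag{17}
$$

with $0<\eta\le1$ and $0\le\omega\le1$ chosen as follows.

- In (a), subtract a constant so that $g(\emptyset)=0$. Integrate (11) for $f=g^2$ against $du/u$ over $(0,b)$. By (6), this gives (17) with $\eta=1-b/\rho$ and $\omega(n)=(b/z)^n$.
- In (b), integrate over $[\sqrt{\rho z},z]$ instead. This gives $\eta=|\varepsilon|$ and $\omega(n)=1-e^{-|\varepsilon|n/2}$. Here $|\varepsilon|<1$ because $u_1/\rho<e$.
- In (c), Lemma 4.6 gives (17) with $\eta=\omega=1$.

Put $R^2=\sum_F\omega(\|F\|)\nu(F)g(F)^2$, which is finite by (10) or by finite support. In (17), use $|r^2-s^2|\le2|s||r-s|+|r-s|^2$ with $s=g(F)$ and $r=g(F^A)$. By (8), (16), and the Cauchy–Schwarz inequality, the right side of (17) is at most $C(R\sqrt{\mathcal D(g)}+\mathcal D(g))$. Combining this with (9) gives

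$$
\eta R^2\le C\big(R\sqrt{\mathcal D(g)}+\mathcal D(g)\big).
$$

Hence $R^2\le C\eta^{-2}\mathcal D(g)$. ∎

On functions of the forest, $\mathcal D$ is a bounded form on $L^2(\nu)$. By density, all three inequalities therefore hold for every $g\in L^2(\nu)$.

**5.2. Exponential convergence above the threshold.**

THEOREM 5.2 (spectral gap). *If $\lambda>\lambda_c$, then $\gamma>0$. Uniformly in $d\ge2$,*

$$
\gamma\asymp(\lambda-\lambda_c)^2\qquad\text{for }0<\lambda-\lambda_c\le1.
$$

*If the process starts from any forest $F$, with weights drawn uniformly from $\mathcal S_F$, then*

$$
\|\operatorname{Law}(\xi_t)-\mu/Z\|_{TV}\le C\exp\big(C\lambda\|F\|-\gamma t\big).
$$

Every forest is thus forgotten in a time at most linear in its size.

*Proof.* By Lemma 3.1 and Proposition 5.1(a) with $b=z$,

$$
\operatorname{Var}(f)=\|f-\bar f\|_2^2+\operatorname{Var}(\bar f)\le C(1-e^{-\varepsilon})^{-2}\mathcal D(f).
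$$

This proves the lower bounds on $\gamma$. For $\varepsilon\le1$, take $N=1/\varepsilon$. The function $\phi_N$ vanishes for $\|F\|\le N$ and equals one for $\|F\|\ge2N$. Lemma 3.4 gives $\operatorname{Var}(\phi_N)\ge cN^{-1/2}$ and $\mathcal D(\phi_N)\le CN^{-5/2}$. Hence $\gamma\le CN^{-2}$.

By the $L^2$ bound, the total variation distance is at most $C\nu(F)^{-1/2}e^{-\gamma t}$. If $k=\#F$, convexity gives $k\rho^{\|F\|/k}\le\sum_{A\in F}\rho^{|A|}\le1/2$, so $k\log k\le\lambda_c\|F\|$. Since $\lambda>1$, (8) now gives $\nu(F)\ge ce^{-C\lambda\|F\|}$. ∎

**5.3. Polynomial convergence at the threshold.**

THEOREM 5.3 (critical relaxation). *Let $\lambda=\lambda_c$. Uniformly in $d\ge2$, every bounded $f$ satisfies*

$$
\operatorname{Var}(e^{tL}f)\le C\|f\|_\infty^2\,t^{-1/4}.\tag{18}
$$

*For every regular initial law, there are $c_1,c_2>0$ such that, for all large $t$,*

$$
c_1t^{-1/4}\le\|\operatorname{Law}(\xi_t)-\mu/Z\|_{TV}\le c_2t^{-1/4}.
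$$

*Proof.* Let $|f|\le1$ and $N\ge1$. On forests of size at most $N$, apply Proposition 5.1(a) to $\bar f$ with $b=\rho e^{-1/N}$. The other forests have mass at most $CN^{-1/2}$, by (7) and (10). With Lemma 3.1, we obtain

$$
\operatorname{Var}(f)\le CN^2\mathcal D(f)+C_0N^{-1/2},
$$

where we may assume $C_0\ge Z$. Put $v(t)=\operatorname{Var}(e^{tL}f)\le Z$. While $v(t)>0$, apply this inequality to $e^{tL}f$ with $N=(2C_0/v(t))^2$. It gives $v'=-2\mathcal D(e^{tL}f)\le-cv^5$, and (18) follows by integration.

Let $h\mu$ be a regular initial law. For $|f|\le1$, self-adjointness and (18) give

$$
\Big|\mathbb Ef(\xi_t)-\frac1Z\int f\,d\mu\Big|\le\big(\operatorname{Var}(e^{tL/2}h)\operatorname{Var}(e^{tL/2}f)\big)^{1/2}\le C\|h\|_\infty t^{-1/4}.
$$

For the lower bound, let $N$ exceed the sizes of all possible initial forests, so that $\phi_N(\xi_0)=0$. By the spectral theorem and Lemma 3.4,

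$$
\mathbb E\,\phi_N(\xi_t)^2\le\|h\|_\infty\int\mathbb E_\xi\big(\phi_N(\xi_t)-\phi_N(\xi)\big)^2\mu(d\xi)\le2t\|h\|_\infty\mathcal D(\phi_N)\le C\|h\|_\infty tN^{-5/2}.
$$

On the other hand, $Z^{-1}\int\phi_N^2\,d\mu\ge cN^{-1/2}$. Take $N=M\sqrt t$, with $M$ large depending on $\|h\|_\infty$. The two means of $\phi_N^2$ then differ by at least $c_1t^{-1/4}$. ∎

**5.4. Transience below the threshold.**

THEOREM 5.4 (escape). *If $0\le\lambda<\lambda_c$, then $Z=\infty$ and $\gamma>0$. From every initial state, almost surely,*

$$
\liminf_{t\to\infty}\frac{\|\mathcal F_t\|}t\ge\frac{2\gamma}{\lambda_c-\lambda}>0.\tag{19}
$$

*Uniformly in $d\ge2$,*

$$
\gamma\asymp(\lambda_c-\lambda)^{5/2}\qquad\text{for }0<\lambda_c-\lambda\le1.
$$

*If $\lambda_c-\lambda$ is small enough, depending only on $K$, then $\gamma$ is a simple eigenvalue of $-L$, and the rest of the spectrum lies in $[c(\lambda_c-\lambda)^2,\infty)$.*

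*Proof.* Proposition 3.3 gives $Z=\infty$. If $z>u_1$, Lemma 3.1 and Proposition 5.1(c) give $\gamma\ge c$.

Suppose that $\rho<z\le u_1$, and put $N=1/|\varepsilon|$. Apply Proposition 5.1(b), and Proposition 5.1(a) with $b=\rho e^{-1/N}$. For $g\in L^2(\nu)$, they give

$$
\sum_{\|F\|>N}\nu(F)g(F)^2+\sum_{\|F\|\le\ell N}\nu(F)\big(g(F)-g(\emptyset)\big)^2\le CN^2\mathcal D(g).
$$

By Lemma 3.4, the two ranges overlap on a set of mass at least $cN^{-1/2}$, and $\nu(\|F\|\le N)\le C$. Therefore

$$
g(\emptyset)^2\le CN^{5/2}\mathcal D(g),\qquad\|g\|_2^2\le CN^2\mathcal D(g)+Cg(\emptyset)^2.\tag{20}
$$

With Lemma 3.1, this proves $\gamma\ge c|\varepsilon|^{5/2}$. For any $|\varepsilon|\le1$, the test function $1-\phi_{1/|\varepsilon|}$ and Lemma 3.4 give $\gamma\le C|\varepsilon|^{5/2}$.

Lemma 3.1 and (20) also show that $\mathcal D(f)\ge c\varepsilon^2\|f\|_2^2$ on the hyperplane $\{\bar f(\emptyset)=0\}$. The spectral subspace of $-L$ for $[0,c\varepsilon^2)$ thus has dimension at most one. For small $|\varepsilon|$, we have $z\le u_1$ and $\gamma<c\varepsilon^2$, so this dimension is exactly one. This proves the last assertion.

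It remains to prove (19). Start with a regular initial law $h\mu$, and fix $0<v<2\gamma/|\varepsilon|$. By (10), $\nu(\|F\|\le r)\le Ce^{|\varepsilon|r}$. Hence, for integers $j\ge1$,

$$
\mathbf P(\|\mathcal F_j\|\le vj)\le\|e^{jL}h\|_2\,\nu(\|F\|\le vj)^{1/2}\le C\|h\|_2\,e^{-(\gamma-|\varepsilon|v/2)j}.
$$

Consider the first time in $[j-1,j]$ at which the size is at most $vj$, if there is one. With conditional probability at least $e^{-1}$, the clock does not ring again by time $j$. Thus

$$
\mathbf P\Big(\min_{j-1\le t\le j}\|\mathcal F_t\|\le vj\Big)\le e\,\mathbf P(\|\mathcal F_j\|\le vj).
$$

The Borel–Cantelli lemma proves (19) for regular initial laws, and hence for $\mu$-almost every initial state.

Finally, start from an arbitrary state. Given that the clock does not ring in $[0,s]$, the law of $\xi_s$ is absolutely continuous with respect to $\mu$. Indeed, reflected Brownian motion in a bounded Lipschitz domain has transition densities [1], and Girsanov's theorem handles the bounded drift. So (19) holds with probability at least $e^{-s}$, and we let $s\to0$. ∎

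COROLLARY 5.5. *For $d\ge4$ and each of the three energies of Example 2.1, the Gibbs measure has infinite mass, and the size of the forest almost surely grows at least linearly.*

*Proof.* In each case, $\lambda\le2<\log(2d)<\lambda_c$. ∎

## 6. Conclusion.

The construction history of a feature carries an entropy of $\lambda_c\approx\log(4d)$ per leaf, and the penalty must pay for it. Any strictly larger penalty gives exponential convergence, although trees can be opened only at the root. Just below the threshold, the isolated eigenvalue of Theorem 5.4 separates two time scales. All other spectral components decay within a time of order $(\lambda_c-\lambda)^{-2}$, whereas the slowest mode survives for a time of order $(\lambda_c-\lambda)^{-5/2}$.

We have not tracked the dependence on $K$, so our bounds do not address the search for useful features when the classification error carries a large weight. We have also left aside the time discretization of [9]. Two further questions remain open: whether $\|\mathcal F_t\|/t$ has a finite limit for $0<\lambda<\lambda_c$, and how quickly the process mixes in that regime when the size is capped.
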